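# One Order Beyond Acceleration: Activation-Guided Zeroth-Order Training of a Narrow, Bounded Layer with Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Activation-guided zeroth-order (ZO) methods choose their perturbations using the activations exposed by a forward pass. We study how much this information can improve the convergence rate. We consider one trainable linear layer with $k$ outputs and bounded pre-activations. Its per-example losses are unknown and convex, and their values are observed exactly.

For losses with Lipschitz gradients, we prove that $\widetilde O(k^3\varepsilon^{-1/3})$ forward passes suffice for error $\varepsilon$, compared with the $\varepsilon^{-1/2}$ steps of Nesterov's method. The bound is independent of the input width, the number of examples and the conditioning of the activations. If the derivative of order $s-1$ is Lipschitz, the exponent becomes $1/(s+1)$. These exponents are optimal among bounds polynomial in $k$: a matching lower bound holds with $k=O(\log(1/\varepsilon))$ and a known polytope constraint.

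The general upper bound counts passes and ignores computation. For Lipschitz gradients we also give an explicit deterministic algorithm. It perturbs each example separately and solves $\widetilde O(k^{2/3}\varepsilon^{-1/3})$ constrained least-squares problems.

## 1. Introduction

ZO fine-tuning replaces backpropagation with loss evaluations (Malladi et al., 2023). A forward pass, however, reveals more than a loss. Lin et al. (2026) observed that the gradient of a linear layer lies in the span of its input activations. Their method, AGZO, perturbs inside that span and, under a spectral condition, aligns better with the gradient than isotropic perturbations do.

In that analysis, activations help to imitate a gradient, so first-order training is the best possible outcome. This leaves a basic question open: *what convergence rate is possible once activations are visible?*

We answer it for a narrow layer with smooth convex losses, and the answer is faster than the accelerated first-order rate. The activations specify exactly how the weights couple the examples. What remains unknown is one function of $k$ variables per example, and each pass probes all of these functions at once.

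All results assume convex losses, exact per-example loss values and bounded pre-activations. Our contributions are:

- **An explicit algorithm.** For Lipschitz gradients, $\widetilde O(k^{2/3}\varepsilon^{-1/3})$ weight updates and $\widetilde O(\mathrm{poly}(k)\,\varepsilon^{-1/3})$ passes with per-example perturbations suffice (Theorem 4.1).
- **One extra order at every level of smoothness.** With a Lipschitz derivative of order $s-1$, the error after $T$ ordinary forward passes can be made $\widetilde O(T^{-(s+1)})$ for fixed $k$ and $s$, given unlimited computation (Theorem 5.1). Accelerated gradient and tensor methods give $T^{-s}$.
- **A matching lower bound.** Under a known polytope constraint, logarithmically many outputs force error $\Omega(T^{-(s+1)})$, even if each pass returns per-example derivatives (Theorem 5.2).

## 2. Background: Activation-Aware Zeroth-Order Fine-Tuning

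Let $h_1,\dots,h_m\in\mathbb R^d$ be the input activations of the trainable layer, and let $W\in\mathbb R^{k\times d}$ be its weight increment. The frozen remainder of the model defines an unknown loss $\ell_i:\mathbb R^k\to\mathbb R$ for each example. Writing $\operatorname{avg}$ for the mean over examples, we solve

$$
F^*=\min_{W\in\mathcal W}F(W),\qquad F(W)=\operatorname{avg}\,\ell_i(Wh_i). \tag{1}
$$

The activations and the nonempty compact convex set $\mathcal W$ are known, and

$$
\|Wh_i\|\le 1\qquad\text{for all }W\in\mathcal W\text{ and all }i. \tag{2}
$$

This covers unconstrained training whenever some minimizer satisfies (2). In that case, let $\mathcal W$ consist of all matrices that satisfy (2) and have rows in the activation span. The *error* of an output $\widehat W\in\mathcal W$ is $F(\widehat W)-F^*$. We write $\|v\|_Q^2=v^\top Qv$, and $\widetilde O$ hides logarithmic factors.

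For an integer $s\ge2$, let $\mathcal F_s$ be the class of convex functions $\ell$ such that $D^{s-1}\ell$ is $1$-Lipschitz, $\ell(0)=0$, and $\|D^j\ell(0)\|\le1$ for $1\le j<s$. Taylor's theorem gives

$$
|\ell(x)|\le e^{\|x\|}-1,\qquad \|\nabla\ell(x)\|\le e^{\|x\|}. \tag{3}
$$

### 2.1. Forward Passes

A **shared pass** chooses one matrix $W$, not necessarily in $\mathcal W$, and returns the $m$ values $\ell_i(Wh_i)$. This is an ordinary full-batch forward pass with the loss left unreduced.

A **per-example pass** chooses points $z_1,\dots,z_m$ and returns the values $\ell_i(z_i)$. It can be run as one batch by adding offsets $u_i$ to the pre-activations. Equivalently, example $i$ sees the weight perturbation $u_ih_i^\top/\|h_i\|^2$, which has AGZO's rank-one form for a batch of size one. Shared passes are a special case.

### 2.2. Limitations of Existing Baselines

**Activation-guided estimators.** AGZO and its successors (X. Dong et al., 2026; Xie et al., 2026; Huebotter et al., 2026) use forward information to improve gradient estimates, which they feed to gradient-type updates.

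**Gradient-only methods.** Without activations, deterministic methods have no dimension-free rate for the unconstrained problem, even with exact gradients. For hidden orthonormal vectors $v_j$, the least-squares objective

$$\tfrac14(\langle w,v_1\rangle-1)^2+\tfrac T4\textstyle\sum_{j\le T}\langle w,v_j-v_{j+1}\rangle^2$$

has the form (1) up to a constant, and a minimizer satisfies (2). The resisting oracle of Nemirovski and Yudin (1983) keeps its error at least $1/8$ for $T$ calls in dimension $2T+2$.

**Accelerated methods.** In the norm $(\operatorname{avg}\|Wh_i\|^s)^{1/s}$, Nesterov's method ($s=2$) and accelerated tensor methods attain error $O(T^{-s})$ (Nesterov, 2004; Contreras et al., 2025). To our knowledge, this was the best rate for $\mathcal F_s$ that is independent of $m,d$ and at most polynomial in $k$. For unrestricted $k$, the rate $T^{-2}$ cannot be improved at $s=2$, even with proximal access to the losses (Woodworth and Srebro, 2016).

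**Structured methods.** Faster rates are known with dependence on the total dimension (Jiang and Mokhtari, 2023) or under Hessian stability (Carmon et al., 2020). Huber and squared hinge losses are not Hessian stable. The closest model is that of S. Dong et al. (2022), who minimize sums of low-dimensional convex functions with $\widetilde O(mk)$ subgradient queries. Their queries are sequential, so their number of rounds grows with $m$.

## 3. Structural Analysis of Smooth Convex Losses

For a center $x$ and a symmetric matrix $E\succeq0$, call the $2k$ points $x\pm Ee_j$ a *stencil*. Its average loss is

$$
S(x,E)=\frac1{2k}\sum_{j=1}^k\big[\ell(x+Ee_j)+\ell(x-Ee_j)\big].
$$

The function $S$ is jointly convex, and $S(x,E)\ge\ell(x)$. We let each example widen its stencil until widening becomes costly. Both the wide and the narrow directions then help.

### 3.1. Wide Directions Absorb Errors

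**Lemma 3.1.** *Let $\ell\in\mathcal F_2$ and $\|w\|_\infty\le1/(2k)$. For every $v$,*

$$
\ell(x+Ew+v)\le S(x,E)+\langle\nabla\ell(x),Ew+v\rangle+\|v\|^2 .
$$

*Proof.* See Appendix A.1. ∎

Only the part of a displacement that leaves the shrunken stencil incurs a quadratic cost.

### 3.2. Narrow Directions Certify Growth

We choose the stencil by solving

$$
\min_{\|x\|\le1,\ 0\preceq E\preceq I}\ S(x,E)-\mu\log\det(E+\eta I)-\langle y,x\rangle+\tfrac12\|x-z\|_Q^2 . \tag{4}
$$

**Lemma 3.2.** *Let $\ell$ be convex, $0<\mu\le1$, $\eta\ge\sqrt{\mu k}$ and $0\preceq Q\preceq I$. Suppose $(x,E)$ solves (4) to additive accuracy $\mu^2/16$, and put $y^+=y+Q(z-x)$. For every $\|u\|\le1$,*

$$
\ell(u)\ge S(x,E)+\langle y^+,u-x\rangle+\frac\mu2\|u-x\|^2_{(E+\eta I)^{-1}}-3\mu k .
$$

*Proof.* See Appendix A.1. ∎

Up to the error $3\mu k$, the loss behaves as if it were strongly convex in the directions where the stencil stays narrow.

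## 4. Activation-Guided Optimization with Learned Stencils

### 4.1. Algorithm

Algorithm 1 is a restarted alternating direction method of multipliers (ADMM). Each example has its own $k\times k$ metric, as in partitioned quasi-Newton methods (Griewank and Toint, 1982). The metric is small where the previous stencil was wide.

An example whose accumulated residual threatens to leave that stencil is *promoted* to the full Euclidean metric. Promotion adapts the width-reduction idea of Christiano et al. (2011).

> **Algorithm 1: Stencil ADMM**
>
> Set $L=\lceil16k^{2/3}\varepsilon^{-1/3}\rceil$, $\eta=20k/L$, $\mu=640k/L^3$ and $J=\lceil\log_2(16/\varepsilon)\rceil$.
> Choose $W^0\in\mathcal W$, and set $x_i^0=W^0h_i$ and $E_i^0=I$.
>
> **For** each phase $j=1,\dots,J$:
>
> 1. By finite differences, find $p_i$ within $\varepsilon/10$ of $\nabla\ell_i(x_i^{j-1})$.
> 2. Set $N_i=\eta(E_i^{j-1}+\eta I)^{-1}$, $Q_i=\frac{16}LN_i$, $x_i=x_i^{j-1}$ and $u_i=0$.
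> 3. **Repeat** $L$ times:
>    - Set $y_i=p_i+Q_iu_i$.
>    - Let $W$ minimize $\operatorname{avg}\big[\langle y_i,Wh_i\rangle+\frac12\|Wh_i-x_i\|_{Q_i}^2\big]$ over $\mathcal W$, and set $z_i=Wh_i$.
>    - Let $(x_i,E_i)$ solve (4) for $(\ell_i,y_i,z_i,Q_i)$ to accuracy $\mu^2/16$.
>    - Set $u_i\leftarrow u_i+z_i-x_i$.
>    - If $i$ is not yet promoted in this phase and $\|u_i\|_{N_i}\ge3$, promote it: set $Q_i=\frac{16}LI$ and $u_i=0$.
> 4. Let $W^j,x_i^j,E_i^j$ be the averages of the $L$ iterates.
>
> **Return** $\widehat W=\sum_{j=0}^J\omega_jW^j$, where $\omega_j=2^j/(2^{J+1}-1)$.

**Theorem 4.1.** *Assume (2), $\ell_i\in\mathcal F_2$ and $0<\varepsilon\le1/2$. Algorithm 1 is deterministic and has error at most $\varepsilon$. It solves $O(k^{2/3}\varepsilon^{-1/3}\log(1/\varepsilon))$ weighted least-squares problems over $\mathcal W$, and it uses $\mathrm{poly}(k,\log(1/\varepsilon))\,\varepsilon^{-1/3}$ per-example passes.*

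*Proof.* See Appendix A.2. ∎

### 4.2. Memory and Computation

The weight update is a convex problem with known data, so it needs no forward pass. Problem (4) has $O(k^2)$ variables and is solved in polynomial time from loss values.

Between updates, the algorithm stores the activations and $O(k^2)$ numbers per example. It therefore does not retain AGZO's inference-level memory footprint.

## 5. The Optimal Rate of Activation Guidance

### 5.1. Shared Passes Suffice at Every Order

**Theorem 5.1.** *Fix activations and a set $\mathcal W$ satisfying (2), an integer $s\ge2$, and $0<\varepsilon\le1/2$. Some randomized algorithm has expected error at most $\varepsilon$ for all $\ell_1,\dots,\ell_m\in\mathcal F_s$ and uses*

$$
O\big((k+1)^{s+1}\,\varepsilon^{-1/(s+1)}\log^3(1/\varepsilon)\big)
$$

*shared passes. The implied constant is absolute. No bound on computation is claimed.*

*Proof.* See Appendix A.3. ∎

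The proof passes to a Bayesian problem by minimax duality, as in Bubeck et al. (2015), and outputs an average of posterior means. Ignoring logarithms and powers of $k$, it shows three things for each example:

1. The posterior mean has a safety margin in all but a $1/T$ fraction of the rounds.
2. Averaging turns the exceptional rounds into a displacement of size $1/T$, which costs at most $T^{-s}$.
3. Earlier margins absorb this displacement except with probability $1/T$.

The last two bounds multiply to give $T^{-(s+1)}$. A single weight perturbation tests the margins of all examples at once. We build it from Cauchy variables, using the stability property behind $\ell_1$ sketches (Indyk, 2006).

### 5.2. No Further Order Can Be Gained

**Theorem 5.2.** *There are an absolute constant $C$ and constants $c_s>0$ with the following property. For all integers $s\ge2$, $T\ge1$ and $k\ge C\log(2T)$, there exist activations and a polytope $\mathcal W$ satisfying (2) on which every randomized algorithm with $T$ per-example passes has expected error at least*

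$$c_s\,T^{-(s+1)}$$

*for some losses in $\mathcal F_s$. This holds even if each pass returns all derivatives of every $\ell_i$ up to order $s-1$.*

*Proof.* See Appendix A.4. ∎

The two theorems immediately give the following.

**Corollary 5.3.** *Fix $s\ge2$, and let $C'\log(1/\varepsilon)\le k\le\mathrm{polylog}(1/\varepsilon)$ for a sufficiently large constant $C'$. The worst-case pass complexity of (1)–(2) over $\mathcal F_s$ is $\widetilde\Theta(\varepsilon^{-1/(s+1)})$. It is the same for shared loss values and for per-example derivatives.*

**Remark 5.4.** The gain requires (2) to hold for each example. If we only assume $\operatorname{avg}\|Wh_i\|^s\le1$, the same construction forces error $\Omega(T^{-s})$ (Appendix A.4). Ordinary acceleration is then optimal.

## 6. Conclusions

For a narrow layer with smooth convex losses and bounded pre-activations, visible activations and per-example losses are worth one order of convergence beyond acceleration. Up to logarithms and powers of $k$, loss values achieve everything that derivatives can.

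Because of those powers of $k$, the improvement concerns narrow layers or high accuracy. We do not determine the best exponent for constant $k$, and our lower bound uses a constraint set. Nonconvex losses, noisy values and joint training of several layers are outside our results.

# Appendix

## A. Proofs

### A.1. Stencil Inequalities

**Proof of Lemma 3.1.** Let $G(v)=\ell(x+v)-\ell(x)-\langle\nabla\ell(x),v\rangle$. This function is convex, and $0\le G(v)\le\|v\|^2/2$.

The vector $Ew+v$ is a convex combination of the points $\operatorname{sign}(w_j)Ee_j$ with weights $|w_j|$, the point $2v$ with weight $1/2$, and the origin. Hence

$$
G(Ew+v)\le\frac1{2k}\sum_{j,\pm}G(\pm Ee_j)+\|v\|^2=S(x,E)-\ell(x)+\|v\|^2 .\qquad∎
$$

**Proof of Lemma 3.2.** Put $v=u-x$, $\theta=\mu/4$ and $M=E+\eta I$. Since $\|v\|\le2$, the pair

$$
x'=x+\tfrac\theta2v,\qquad E'=(1-\theta)E+\tfrac\theta4vv^\top
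$$

is feasible. We bound the change in each part of (4).

First,

$$
x'\pm E'e_j=(1-\theta)(x\pm Ee_j)+\theta\big(x+(\tfrac12\pm\tfrac{v_j}4)v\big),
$$

where $\frac12\pm\frac{v_j}4\in[0,1]$. Convexity and $\ell(x)\le S(x,E)$ give

$$
S(x',E')-S(x,E)\le\tfrac\theta2\big(\ell(u)-S(x,E)\big).
$$

Second, the last two terms of (4) change by at most $-\frac\theta2\langle y^+,v\rangle+\frac{\theta^2}2$.

Third, $\Delta=vv^\top/4-E$ has operator norm at most $1$. The function $\lambda\mapsto-\log\det(M+\lambda\Delta)$ has derivative at most $k-\frac14\|v\|^2_{M^{-1}}$ at zero. Its second derivative on $[0,1]$ is at most $k/\eta^2\le1/\mu$. So the log-determinant term changes by at most $\mu\theta\big(k-\frac14\|v\|_{M^{-1}}^2\big)+\frac{\theta^2}2$.

By near-optimality, the total change is at least $-\mu^2/16=-\theta^2$. Dividing by $\theta/2$ yields

$$
\ell(u)-S(x,E)-\langle y^+,v\rangle+2\mu k-\tfrac\mu2\|v\|^2_{M^{-1}}\ge-4\theta=-\mu .\qquad∎
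$$

### A.2. Convergence of Algorithm 1 (Theorem 4.1)

We have $L\ge16$, $N_i\preceq I$, $\mu\le1/6$ and $\mu k/\eta^2=1.6/L$. Thus Lemma 3.2 applies in every step. Let $z_i^*=W^*h_i$ for a minimizer $W^*$. We suppress the example index and write

$$
U(x,E)=S(x,E)+\tfrac\mu2\|z^*-x\|^2_{(E+\eta I)^{-1}},\qquad U_j=\operatorname{avg}U(x^j,E^j).
$$

The function $U$ is jointly convex, because $S$ and the matrix fractional function are.

**Step 1 (one iteration).** This is the ergodic ADMM computation of He and Yuan (2012). Let $x^-,u^-$ be the values before an iteration, and let $x,u$ be the values after it but before any promotion. Put $r=z-x=u-u^-$. Then $y^+=p+Qu$, and Lemma 3.2 gives

$$
U(x,E)-\ell(z^*)-3\mu k\le\langle y^+,z-z^*\rangle-\langle p,r\rangle-\langle Qu,r\rangle .
$$

Optimality of the weight update gives

$$\operatorname{avg}\langle y^+,z-z^*\rangle\le\operatorname{avg}\langle Q(x-x^-),z^*-z\rangle.$$

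We also have the identities

$$
\begin{aligned}
2\langle Q(x-x^-),z^*-z\rangle&=\|z^*-x^-\|_Q^2-\|z^*-x\|_Q^2+\|r\|_Q^2-\|z-x^-\|_Q^2,\\
2\langle Qu,r\rangle&=\|u\|_Q^2-\|u^-\|_Q^2+\|r\|_Q^2 .
\end{aligned}
$$

Combining these relations,

$$
\operatorname{avg}[U(x,E)+\langle p,r\rangle]\le F^*+3\mu k+\tfrac12\operatorname{avg}\big[\|z^*-x^-\|_Q^2-\|z^*-x\|_Q^2+\|u^-\|_Q^2-\|u\|_Q^2\big]. \tag{5}
$$

**Step 2 (one phase).** Let $u'$ be the sum of the residuals $r$ up to promotion, or over the whole phase if there is no promotion. Let $u''$ be the sum of the later residuals. Each residual has norm at most $2$, so $\|u'\|_N\le5$. The average residual is

$$r^j:=W^jh-x^j=(u'+u'')/L.$$

For each example, half the bracket in (5) telescopes before and after promotion. Its total is at most

$$
\frac8L\Big[\|z^*-x^{j-1}\|_N^2-\|u'\|_N^2+4\cdot\mathbf 1_{\rm promoted}-\|u''\|^2\Big].
$$

Promotion implies $4\le\frac12\|u'\|_N^2$, and $8\eta/L^2=\mu/4$. Averaging (5) over the phase and using convexity of $U$ therefore gives

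$$
U_j+\operatorname{avg}\Big[\langle p,r^j\rangle+\frac4{L^2}\big(\|u'\|_N^2+\|u''\|^2\big)\Big]\le F^*+3\mu k+\frac\mu4\operatorname{avg}\|z^*-x^{j-1}\|^2_{(E^{j-1}+\eta I)^{-1}} . \tag{6}
$$

**Step 3 (absorbing the residual).** Since $I-N=E^{j-1}N/\eta$, we can write $2r^j=E^{j-1}w+v$ with

$$
w=\frac{2Nu'}{L\eta},\qquad v=\frac2L(Nu'+u'').
$$

From $N^2\preceq N$ we obtain

$$\|w\|\le\frac{10}{L\eta}=\frac1{2k},\qquad \|v\|^2\le\frac8{L^2}\big(\|u'\|_N^2+\|u''\|^2\big).$$

Apply Lemma 3.1 at $(x^{j-1},E^{j-1})$, halve it, and use (6). Since $\|r^j\|\le2$, replacing the gradient by $p$ costs at most $\varepsilon/5$. The result is

$$
\tfrac12\operatorname{avg}\ell(x^{j-1}+2r^j)\le F^*+3\mu k+\tfrac\varepsilon5+\tfrac12U_{j-1}-U_j . \tag{7}
$$

**Step 4 (combining phases).** Because $\omega_j=2\omega_{j-1}$ and $W^0h=x^0$,

$$
\widehat Wh=\sum_{j=1}^J\omega_{j-1}(x^{j-1}+2r^j)+\omega_Jx^J .
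$$

Multiply (7) by $\omega_j$ and sum over $j$. The terms $U_j$ telescope. Convexity and $\operatorname{avg}\ell(x^J)\le U_J$ give

$$
F(\widehat W)-F^*\le3\mu k+\tfrac\varepsilon5+\omega_0(U_0-F^*).
$$

Here $3\mu k\le\frac{15}{32}\varepsilon$ and $\omega_0\le\varepsilon/16$. By (3), $U_0-F^*\le2(e-1)+\frac12+2\mu\le5$. The total error is less than $\varepsilon$.

**Step 5 (counting passes).** We use the following form of Grötschel et al. (1988, Theorem 4.3.13). Consider an explicit convex body in $\mathbb R^n$ with known inner and outer balls of radii $\rho$ and $R$, and a convex function bounded by $M$ on it. The function can be minimized deterministically to accuracy $\delta$ with $\mathrm{poly}(n,\log(MR/\rho\delta))$ evaluations and operations.

For (4), this is $\mathrm{poly}(k,\log(1/\varepsilon))$ evaluations, each using $2k$ loss values. All examples are solved in parallel. There are $JL$ iterations, and the vectors $p_i$ cost $k+1$ passes per phase. ∎

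### A.3. Shared Passes (Theorem 5.1)

Set $n=k+1$ and

$$
\delta=\frac\varepsilon{20},\quad \alpha=\frac1{1280n^2},\quad \beta=\frac12\Big(\frac{\alpha\varepsilon}{5n}\Big)^{1/(s+1)},\quad \Lambda=n\log\frac{40}\delta,
$$

$$
B=16\lceil8\Lambda\rceil\lceil\log_2(40/\varepsilon)\rceil,\quad L=\lceil4B/\beta\rceil,\quad J=\lceil\log_2(20/\varepsilon)\rceil .
$$

Examples with $h_i=0$ contribute no error, and we ignore them.

#### A.3.1. Reduction to a finite prior

Choose $a$ with $\langle a,h_i\rangle\ne0$ for all $i$. A *query* at a matrix $W$ in a fixed bounded set has three steps:

1. Round $W$ to a finite net.
2. Run shared passes at the rank-one perturbations $W+\lambda ua^\top$, for all $u\in\mathbb Z_{\ge0}^k$ with $\|u\|_1<s$.
3. For each example, interpolate by a polynomial of degree less than $s$, and round its coefficients to a finite grid.

A query uses $\binom{k+s-1}{s-1}\le n^{s-1}$ passes.

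Interpolation on this lattice is unique. By Taylor's theorem, the interpolant converges to the Taylor polynomial as $\lambda\to0$, uniformly over $\mathcal F_s$. Taylor coefficients are also uniformly Lipschitz in the base point on bounded sets. We can therefore fix the net, $\lambda$ and the grid so that:

> **(Q)** If $\|Wh_i\|\le2$, the answer provides a polynomial $\Pi$ and an affine function $A$. On the ball of radius $2$, they are within $\delta$ of the degree-$(s-1)$ Taylor polynomial and of the tangent of $\ell_i$ at $Wh_i$, respectively.

We also round the output to a finite subset of $\mathcal W$, at a cost of at most $\delta$.

There are now finitely many deterministic strategies with a given number of queries, and the error is bounded. In a bounded game where one player has finitely many strategies, the minimax theorem holds with finitely supported mixtures for the other player. So it suffices to achieve expected error $\varepsilon$ against each finitely supported prior on loss tuples.

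#### A.3.2. The strategy

Index the support of the prior by $\sigma$, and fix a minimizer $W^\sigma$ for each instance. Let $\pi_t$ be the posterior before round $t$, and let $\mathbb E_t$ denote conditional expectation at that time.

In round $t$, draw independent standard Cauchy variables $C_\sigma$. Query the two matrices

$$
W_t=\sum_\sigma\pi_t(\sigma)W^\sigma,\qquad W_t+\alpha\sum_\sigma\pi_t(\sigma)C_\sigma(W^\sigma-W_t).
$$

The second query is the *probe*. We skip it if it leaves the fixed bounded set. Each entry of the random sum is Cauchy with scale at most $\operatorname{diam}\mathcal W$. The set can thus be chosen, independently of the prior, so that skipping has probability at most $1/16$.

Run phases $0,\dots,J$ of $L$ rounds each. A round $t$ in phase $j$ has weight $w_t=\omega_j/L$, where $\omega_j=2^j/(2^{J+1}-1)$. Output $\widehat W=\sum_tw_tW_t$.

The number of passes is at most $2n^{s-1}(J+1)L$. This is within the claimed bound, because $3/(s+1)\le1$.

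From now on, fix one example, with activation $h$ and true loss $\ell$. Define

$$
\zeta^\sigma=\big(W^\sigma h,\ \ell^\sigma(W^\sigma h)+\delta\big)\in\mathbb R^n,\qquad V(z,\tau)=\ell(z)-\tau .
$$

Let $\zeta$ be the point belonging to the true instance, and put $c_t=(z_t,\tau_t)=\mathbb E_t\zeta$. Then $c_t$ is a martingale and $z_t=W_th$. With $\hat c=\sum_t w_tc_t$, the expected excess loss of this example is

$$\mathbb EV(\hat c)+\delta. \tag{8}$$

The function $V$ is convex. By (3), it is at most $4$ on the convex hull of the points $\zeta^\sigma$.

Define the symmetric convex set

$$
Z_t=\big\{\mathbb E_t[\varphi\,(\zeta-c_t)]:\ |\varphi|\le1\big\},
$$

where $\varphi$ ranges over functions of the instance. Its support function is $g_t(u)=\mathbb E_t|\langle u,\zeta-c_t\rangle|$. Call round $t$ **safe** if $V\le2\delta$ on $c_t+\alpha Z_t$.

#### A.3.3. Few rounds are unsafe

For a convex body $P\subset\mathbb R^n$ and an interior point $c$, let

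$$
\Psi_P(c)=\min_\theta\ \log\int_Pe^{\langle\theta,w-c\rangle}dw .
$$

The minimizing $\theta$ defines a log-concave law $\nu\propto e^{\langle\theta,w\rangle}\mathbf 1_P$ with mean $c$ and covariance $\Sigma$. The function $-\Psi_P$ is an $n$-self-concordant barrier with Hessian $\Sigma^{-1}$ (Bubeck and Eldan, 2015; Chewi, 2023). We use three standard facts:

- **(a)** If $\|v\|_{\Sigma^{-1}}<1$, then $c+v\in P$ (Nesterov, 2004, Theorem 4.1.5).
- **(b)** If both points $c\pm v$ lie in $P$, then $\|v\|_{\Sigma^{-1}}\le n+2\sqrt n\le3n$ (Nesterov, 2004, Theorem 4.2.5).
- **(c)** A halfspace containing $c+v$ has $\nu$-mass at least $1/e-\|v\|_{\Sigma^{-1}}$ (the approximate Grünbaum inequality; see S. Dong et al., 2022, Theorem 2.14).

**Lemma A.1.** *With probability at least $1-\varepsilon/20$, at most $B$ rounds are unsafe.*

*Proof.* **Step 1 (outer approximations).** Start from the body $\{\|z\|\le2,\ |\tau|\le3\}$. Whenever a probe is made and its pre-activation has norm at most $2$, intersect the body with $\{\tau\ge A(z)-\delta\}$, where $A$ comes from (Q). Let $P_t$ be the body before round $t$.

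These cuts remove no point of the epigraph of any loss consistent with the answers. By (3), $P_t$ therefore contains the ball of radius $\delta/10$ around each $\zeta^\sigma$ in the posterior support. By convexity, it contains the same ball around $c_t$.

Since $P_t$ lies in the ball of radius $4$, the potential $\Psi_t=\Psi_{P_t}(c_t)$ stays in a fixed interval of length $\Lambda$. Let $\theta_t,\nu_t,\Sigma_t$ be the associated quantities.

**Step 2 (few cuts are large).** Call a cut *large* if it removes $\nu_t$-mass at least $1/4$. Using $\theta_t$ in the definition of $\Psi_{t+1}$ gives

$$
\Psi_{t+1}\le\Psi_t-\langle\theta_t,c_{t+1}-c_t\rangle-\tfrac14\mathbf 1_{\rm large}.
$$

The middle term has conditional mean zero. After any stopping time, the expected number of further large cuts is thus at most $4\Lambda$. Repeated use of Markov's inequality shows that $j\lceil8\Lambda\rceil$ large cuts occur with probability at most $2^{-j}$. In particular, $B/16$ large cuts occur with probability at most $\varepsilon/40$.

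**Step 3 (unsafe rounds produce large cuts).** Put $\xi=\sum_\sigma\pi_t(\sigma)C_\sigma(\zeta^\sigma-c_t)$. The probe's pre-activation consists of the first $k$ coordinates of $c_t+\alpha\xi$. By stability, $\langle u,\xi\rangle$ is Cauchy with scale $g_t(u)$.

If $|\varphi|\le1$, then $1+(\varphi-\mathbb E_t\varphi)/2$ is a probability density with respect to $\pi_t$. Hence $c_t+\frac12Z_t\subset P_t$. By (b), each coordinate of $\Sigma_t^{-1/2}\xi$ is Cauchy with scale at most $6n$.

A Cauchy variable $X$ of scale $b$ satisfies $\mathbb E\min(1,X^2/R^2)\le4b/(\pi R)$. Summing over coordinates with $R=128n^2$ gives

$$
\Pr\big(\|\alpha\xi\|_{\Sigma_t^{-1}}>\tfrac1{10}\big)\le\tfrac1{16}.
$$

Now condition on the past and on the true instance, and suppose the round is unsafe. By separation, there is a vector $u$ with

$$\sup_{V(w)\le2\delta}\langle u,w\rangle<\langle u,c_t\rangle+\alpha g_t(u).$$

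With probability at least $1/4$ we have $\langle u,\xi\rangle\ge g_t(u)$, and then $V(c_t+\alpha\xi)>2\delta$.

So with probability at least $\frac14-\frac1{16}-\frac1{16}=\frac18$, this inequality holds, the probe is made, and $\|\alpha\xi\|_{\Sigma_t^{-1}}\le1/10$. By (a), the point $c_t+\alpha\xi$ then lies in $P_t$, and by (Q) the new cut removes it. By (c), the cut is large.

**Step 4 (conclusion).** By Step 3 and the Chernoff bound, the probability of more than $B$ unsafe rounds but fewer than $B/16$ large cuts is at most $e^{-B/64}\le\varepsilon/40$. Together with Step 2, this proves the lemma. ∎

#### A.3.4. Safe rounds repair later rounds

For $r<t$, put $c_{r,t}=c_r+\beta(c_t-c_r)$.

**Lemma A.2.** *If round $r$ is safe, then $V(c_{r,t})\le6\delta+8\beta^s$ for every $t>r$.*

*Proof.* Let $\Pi$ be the polynomial returned at $W_r$, and let $\rho=\delta+(2\beta)^s/s!\le\delta+2\beta^s$. On the ball of radius $2\beta$ around $z_r$, every loss in the support of $\pi_t$ is within $\rho$ of $\Pi$. This includes the true loss, so any two of these losses differ there by at most $2\rho$.

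Write $z^\sigma=W^\sigma h$. Convexity of $\ell$, and then of each $\ell^\sigma$, gives

$$
\begin{aligned}
\ell\big(z_r+\beta(z_t-z_r)\big)&\le\sum_\sigma\pi_t(\sigma)\,\ell\big(z_r+\beta(z^\sigma-z_r)\big)\\
&\le2\rho+\sum_\sigma\pi_t(\sigma)\big[(1-\beta)\ell^\sigma(z_r)+\beta\ell^\sigma(z^\sigma)\big]\\
&\le4\rho+(1-\beta)\ell(z_r)+\beta\tau_t .
\end{aligned}
$$

Thus $V(c_{r,t})\le4\rho+(1-\beta)V(c_r)$, and $V(c_r)\le2\delta$. ∎

**Lemma A.3.** *Let $X_r$ be the event that $c_{r,t}\notin c_r+\alpha Z_r$ for some $t>r$. Then $\Pr(X_r)\le n\beta/\alpha$.*

*Proof.* Condition on the history before round $r$. Let $\|\cdot\|_Z$ be the norm on $\operatorname{span}Z_r$ with unit ball $Z_r$. Its dual norm is $g_r$.

By Auerbach's lemma, this space has a basis of unit vectors whose coordinate functionals $u_j$ also have norm one. Therefore

$$
\mathbb E_r\|\zeta-c_r\|_Z\le\sum_j\mathbb E_r|\langle u_j,\zeta-c_r\rangle|=\sum_jg_r(u_j)\le n .
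$$

So $\|c_t-c_r\|_Z$ is a nonnegative submartingale with mean at most $n$. Apply Doob's maximal inequality at level $\alpha/\beta$. ∎

#### A.3.5. Completing the proof

Suppose at most $B$ rounds are unsafe. Each phase then has at least $L/2$ safe rounds.

Divide the weight of each unsafe round in a phase $j\ge1$ equally among the safe rounds of phase $j-1$. A safe round $r$ receives total weight at most

$$\frac{B\cdot2w_r}{L/2}\le\beta w_r.$$

Merge each received portion $\gamma$ of $c_t$ with a portion $\gamma(1-\beta)/\beta$ of $c_r$. This produces the point $c_{r,t}$ with weight $\gamma/\beta$. The merges at $r$ use at most $w_r$ of its own weight, and the merged points have total weight at most $w_r$.

We have written $\hat c$ as a convex combination of three kinds of points:

- Unsafe points of phase $0$. They have total weight at most $\omega_0$, and $V\le4$ on them.
- Safe points, where $V\le2\delta$.
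- Points $c_{r,t}$ with $r$ safe. Here $V\le2\delta$ unless $X_r$ occurs, and Lemma A.2 applies in any case.

Convexity gives

$$V(\hat c)\le4\omega_0+6\delta+8\beta^s\sum_rw_r\mathbf 1_{X_r}.$$

If more than $B$ rounds are unsafe, we use $V(\hat c)\le4$ instead. Lemmas A.1 and A.3 now yield

$$
\mathbb EV(\hat c)\le\frac\varepsilon5+4\omega_0+6\delta+\frac{8n\beta^{s+1}}\alpha\le\frac{3\varepsilon}5+6\delta .
$$

Insert this in (8), average over examples, and add the cost of rounding the output. The expected error is at most $3\varepsilon/5+8\delta=\varepsilon$. ∎

### A.4. The Lower Bound (Theorem 5.2)

We hide a path that can be followed only one step per pass. The construction combines pointer chasing (Nisan and Wigderson, 1993) with polynomial designs (Nisan and Wigderson, 1994).

#### A.4.1. Activations and constraints

Let $D=T+1$, and choose a prime $q\in[8000D,16000D]$. A *node* is a polynomial of degree at most $5$ over $\mathbb F_q$, so there are $N=q^6$ nodes.

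For $b\in\mathbb F_q^2$, write $a\sim b$ if the graph of the node $a$ contains $b$. Each node contains $q$ points, and distinct nodes share at most five.

A standard sphere packing gives unit vectors $u_a\in\mathbb R^{k'}$ with pairwise inner products at most $1/2$, where $k'=O(\log N)$. We use $2k'+1\le k$ output coordinates and ignore the rest. Define

$$
g(a,a')=\tfrac12\big(1,\ u_a,\ u_{a'}/10\big),\qquad\|g(a,a')\|<1 .
$$

Input coordinates are triples $(j,a,a')$, where $j\in\{1,\dots,D\}$ is the *stage*. Examples are pairs $(j,b)$. The activation $h_{j,b}$ is the indicator vector of $\{(j,a,a'):a\sim b\}$.

A *path* is a sequence of $D+1$ nodes that starts at the zero polynomial. Its weight matrix has column $(j,a,a')$ equal to $g(a,a')$ when $(a,a')$ is its $j$-th edge, and zero otherwise. Let $\mathcal W$ be the convex hull of these matrices.

Every $W\in\mathcal W$ determines the edge marginals $\lambda_j$ of a distribution over paths, and

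$$
Wh_{j,b}=\sum_{a\sim b}\sum_{a'}\lambda_j(a,a')\,g(a,a'). \tag{9}
$$

In particular, (2) holds.

#### A.4.2. The hidden losses

Draw independent uniformly random maps $\pi_1,\dots,\pi_D$ from nodes to nodes. The *true path* is given by $a_1=0$ and $a_{j+1}=\pi_j(a_j)$. For $z=(z_0,x)\in\mathbb R\times\mathbb R^{2k'}$, define

$$
A_{j,a}(z)=\big\langle(u_a,-u_{\pi_j(a)}/10),x\big\rangle-0.99z_0,\qquad \kappa(z)=100\big(\|z\|-1.45z_0\big).
$$

Direct substitution gives $\kappa(g(c,c'))<0$ for all nodes $c,c'$, and

$$
A_{j,a}(g(c,c'))\ \begin{cases}=0,&c=a,\ c'=\pi_j(a),\\ \ge1/400,&c=a,\ c'\ne\pi_j(a),\\ \in[-1,0],&c\ne a.\end{cases} \tag{10}
$$

Suppose two of the forms of stage $j$ are nonnegative at some $z\ne0$. Adding them gives $1.98z_0\le\sqrt{3.04}\,\|x\|$, so $z_0\le\frac23\|z\|$. Each form has norm less than $3/2$. Hence

$$
\kappa(z)>3\|z\|>2\max_aA_{j,a}(z). \tag{11}
$$

Fix a sign-symmetric norm $\psi$ on $\mathbb R^2$ whose unit ball is $[-1,1]^2$ with $C^\infty$ rounded corners. Choose it to equal the maximum norm whenever one coordinate is at most half the other in absolute value. Put

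$$
\Phi(v,w)=\psi(v_+,w_+)^s,\qquad f_{j,a}=\Phi(A_{j,a},\kappa),\qquad f_j=\Phi\big(\max_aA_{j,a},\kappa\big).
$$

**Lemma A.4.** *There is a constant $C_s$, depending only on $s$, such that $f_j/C_s\in\mathcal F_s$. Moreover, $f_j\ge(A_{j,a})_+^s$ for every $a$. Near any $z\ne0$, we have $f_j=f_{j,a}$ for any node $a$ that maximizes $A_{j,a}(z)$.*

*Proof.* The function $\Phi$ is convex and nondecreasing in each argument, so $f_j$ is convex. The lower bound holds because $\psi$ dominates the maximum norm.

If at most one form is nonnegative at $z$, all forms other than $A_{j,a}$ remain negative nearby. Then $f_j=f_{j,a}$ near $z$. Otherwise, (11) shows that both functions equal $\kappa^s$ near $z$.

Near any nonzero point, $\Phi$ is smooth or equals $v_+^s$ or $w_+^s$. Since $\Phi$ is positively homogeneous of degree $s$, its derivative of order $s-1$ is globally Lipschitz.

The derivatives of $A_{j,a}$ and $\kappa$ on the unit sphere have dimension-free bounds. By the chain rule and homogeneity, $D^{s-1}f_{j,a}$ is locally $C_s$-Lipschitz away from the origin. The same then holds for $f_j$. By homogeneity, its derivatives of order less than $s$ extend continuously by zero to the origin. The Lipschitz bound is therefore global. ∎

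Give every example $(j,b)$ the loss $f_j/C_s$. By (9) and (10), the true path has zero loss, so $F^*=0$.

#### A.4.3. The endpoint remains hidden

Fix the algorithm's random seed. Let $\lambda_j$ be the edge marginals of its output, and let $p=\sum_a\lambda_D(a,a_{D+1})$ be the mass it places on the true endpoint.

**Lemma A.5.** *$\mathbb Ep\le1/2$.*

*Proof.* By Lemma A.4, the answer for one example in stage $j$ is determined by a pair $(a,\pi_j(a))$, with ties broken by a fixed rule. Reveal these pairs, and let $\mathcal T_t$ be the transcript after $t$ passes.

Each message depends only on the earlier transcript and on one map. The maps therefore remain independent given $\mathcal T_t$. Stage $j$ sends at most $K=2Tq^2\log N$ nats in total, so

$$
I(\pi_j;\mathcal T_t)\le I\big(\pi_j;\mathcal T_t\mid(\pi_i)_{i\ne j}\big)\le K .
$$

Let $\Delta_t$ be the expected total variation distance from uniform of the law of $a_{t+2}$ given $(\mathcal T_t,a_1,\dots,a_{t+1})$. Then $\Delta_0=0$.

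For $t\ge1$, let $\chi(a)\in[0,1]$ be the distance from uniform of the law of $\pi_{t+1}(a)$ given $\mathcal T_t$. Conditional independence gives $\Delta_t=\mathbb E\chi(a_{t+1})$.

The function $\chi$ depends only on $\mathcal T_{t-1}$ and on the message of stage $t+1$ in pass $t$. Given $(\mathcal T_{t-1},a_1,\dots,a_t)$, it is thus independent of $a_{t+1}$. Consequently,

$$
\Delta_t\le\Delta_{t-1}+\frac1N\sum_a\mathbb E\chi(a)\le\Delta_{t-1}+\sqrt{\frac K{2N}} .
$$

The last step uses Pinsker's inequality, Jensen's inequality, and superadditivity of information over the independent entries of $\pi_{t+1}$.

Since $T\le q$ and $q\ge16000$, we get $\Delta_T\le\sqrt{6\log q/q}<1/4$. The output is a function of $\mathcal T_T$, so $\mathbb Ep\le1/N+\Delta_T\le1/2$. ∎

#### A.4.4. Missing the endpoint is costly

Any path with the wrong endpoint leaves the true path at some stage. Hence

$$
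\sum_{j=1}^D\ \sum_{a'\ne a_{j+1}}\lambda_j(a_j,a')\ge1-p .
$$

Consider the $Dq$ examples $(j,b)$ with $a_j\sim b$. Any other node contains at most five of the $q$ points of $a_j$. By (9) and (10), the mean of $A_{j,a_j}(\widehat Wh_{j,b})$ over these examples is at least

$$
\frac{1-p}{400D}-\frac5q .
$$

By Lemma A.5, its expectation is at least $1/(1600D)$.

These examples form a $1/q$ fraction of the data, and all losses are nonnegative. Lemma A.4 and Jensen's inequality give

$$
\mathbb EF(\widehat W)\ge\frac1{C_s\,q\,(1600D)^s}\ge c_sT^{-(s+1)} .
$$

This holds for every seed. Averaging over seeds, some fixed choice of the maps satisfies the same bound. This proves Theorem 5.2. ∎

**Proof of Remark 5.4.** Each path has nonzero pre-activations on only a $1/q$ fraction of the examples. By convexity, $\operatorname{avg}\|Wh_i\|^s\le1/q$ on $\mathcal W$. Scaling $\mathcal W$ by $q^{1/s}$ therefore gives $\operatorname{avg}\|Wh_i\|^s\le1$. By homogeneity, it multiplies every error by $q$, which yields the bound $\Omega(T^{-s})$. ∎
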